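# RANDOMIZED GENERATION OF HEAVY SET INTERSECTIONS WITH POLYNOMIAL DELAY AND POLYNOMIAL SPACE

Claude

*Autonomous unpublished manuscript*

We consider generation of all intersections of examples whose quality reaches a given threshold. Quality is the total nonnegative weight of the common descriptors and the supporting examples. We give a randomized algorithm with polynomial delay and polynomial space. Its only possible error is an omission, which has exponentially small probability. It generates JSM-hypotheses when the number of negative examples is fixed or the minimal hypotheses are given. It also gives a randomized answer to Korhonen's question on small minimal vertex covers of bipartite graphs.

These results follow from a general theorem on hereditary set systems with a polynomial exchange procedure. If one heavy maximal set containing a prescribed subset can be found in polynomial time, then all heavy maximal sets can be generated with the same guarantees as above. A version for approximation algorithms preserves their ratio. Under the circuit hypothesis of Impagliazzo and Wigderson, the algorithms can be made deterministic.

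## §1. INTRODUCTION

A hypothesis of the JSM method [1] consists of an intersection $h$ of positive examples that lies in no negative example, together with the $n>1$ positive examples containing $h$. There may be exponentially many hypotheses, and Kuznetsov [2] examined two ways to retain only the interesting ones. The first retains those with inclusion-minimal $h$. These are hard to count [2] and cannot be generated in output-polynomial time unless $P=NP$ [3].

The second way uses a quality functional, such as $|h|+n$, $q|h|+n$, or $|h|+qn$. When all examples are positive, the existence of a hypothesis with $|h|+n\ge K$ is decidable in polynomial time. The problem becomes NP-complete if $\ge$ is replaced by $=$ or $\le$, or if arbitrary negative examples are admitted (see [2]). This leaves the question of generating *all* hypotheses above the threshold when one of them is easy to find. Two standard approaches fail:

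— One can generate all intersections and discard those of low quality. Exponentially many may be discarded for each one retained.

— One can use Lawler's method [4] to generate all sufficiently large pairs consisting of some examples and some of their common descriptors. These pairs need not be maximal, and a single hypothesis may contain exponentially many of them.

In graph language, the problem is to generate the minimal vertex covers of size at most $k$ in a bipartite graph. Korhonen [5] asked for polynomial-delay generation of small minimal separators and singled out this problem as an important open special case. He also proved that the extension problem arising in the natural backtracking algorithm is NP-complete.

We solve this special case by a randomized algorithm that has polynomial delay and also polynomial space. In particular, it keeps no table of previous answers. The algorithm works with arbitrary nonnegative weights and in a general class of set systems.

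In §2 we prove the general theorem, discuss removal of randomness, and derive consequences for graphs and matroids. In §3 we apply the theorem to hypotheses. The results and the remaining questions are collected in §4.

## §2. HEAVY MAXIMAL SETS AND THE COMPLEXITY OF THEIR GENERATION

Let $V=\{1,\dots,N\}$ with $N\ge2$. Let $\mathcal I\subseteq2^V$ be a nonempty family closed under taking subsets. Its members are called *admissible*, and its inclusion-maximal members are called *maximal sets*. The family is described by an input, such as a graph, of length at least $N$. Write $w(X)=\sum_{e\in X}w(e)$. We study the following problem.

**Given:** a system $\mathcal I$, nonnegative integer weights $w$, and an integer $K$, with numbers written in binary.

**Generate:** all maximal sets $X$ with $w(X)\ge K$. We call these sets *heavy*.

Delay includes the time before the first output and after the last. Space means working memory; the output cannot be read back.

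**Definition 2.1.** An *exchange procedure* assigns to each maximal set $Y$ a list $\mathcal N(Y)$ of maximal sets. Every admissible $F$ with $|F\setminus Y|\le1$ must be contained in a member of this list.

For independent sets of a graph, such a list is easy to obtain. For each vertex $e$, add $e$ to $Y$, delete the neighbors of $e$, and extend the result to a maximal independent set.

**Definition 2.2.** A *completion procedure* $C$ takes an admissible set $F$ and either returns a maximal set $C(F)\supseteq F$ or refuses. It may not refuse if $F$ is contained in a heavy set. It is *exact* if all the sets it returns are heavy.

Both procedures are deterministic. We call them polynomial if their running times are polynomial in the input length. Inexact completion procedures arise from approximation algorithms.

Polynomial exchange is the classical sufficient condition for generating all maximal sets without a threshold [6, 7, 8]. The closest results with a threshold are as follows; $R$ is the number of sets generated.

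| Sets | Earlier result |
|---|---|
| Minimal separators of size at most $k$, including bipartite minimal vertex covers | Time $R\cdot\min(4^k,R)\cdot\mathrm{poly}$ [5]; delay $4^k\cdot\mathrm{poly}$ [9] |
| Maximal matchings and maximal common independent sets of two matroids, with a cardinality threshold | Deterministic polynomial delay and space, using augmenting paths [10, 11] |
| Minimal vertex covers and other minimal solutions of weight at most $k$ | Generation that may also output solutions heavier by a constant factor [12] |

Our algorithm is a reverse search in the sense of Avis and Fukuda [13]. Its parent function is built from random trees, one for each subset of $V$, all defined by the same random labels. The branching probabilities are those of Plackett's weighted random ordering [14]. Summation over such orderings is in the spirit of Lubell's argument [15]. Completing a randomly chosen subset is the principle of monotone local search [16], and the exploration of the trees resembles sequential decoding of random tree codes [17].

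We may assume that all weights are positive. Indeed, replacing $w(e)$ by $(N+1)w(e)+1$ and $K$ by $(N+1)K$ does not change the heavy sets. We may also assume that $C(\varnothing)$ is defined, since otherwise there are no heavy sets.

A *word* is a sequence $\sigma=e_1\dots e_t$ of distinct elements of $V$. Its set of letters is $\bar\sigma$. The empty word is $\varepsilon$, and $\sigma^-$ is obtained from $\sigma\ne\varepsilon$ by deleting its last letter. The prefixes of $\sigma$ include $\varepsilon$ and $\sigma$. We call $\sigma$ an *ordering* of $X$ if $\bar\sigma=X$. Let $Q$ be the least power of two with $Q\ge N^2$, and put
$$B=12(N+1)^3 .$$

**Definition 2.3.** A *labeling* $u$ assigns a number in $\{0,\dots,Q-1\}$ to each nonempty word. The *capacity* of $\sigma=e_1\dots e_t$ is
$$\lambda_u(\sigma)=\min_{1\le j\le t}\left(w(\{e_1,\dots,e_{j-1}\})+\frac{Q\,w(e_j)}{u(e_1\dots e_j)}\right).$$
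Division by zero gives $\infty$, and $\lambda_u(\varepsilon)=\infty$. For $X\subseteq V$, put
$$T_u(X)=\{\sigma:\ \bar\sigma\subseteq X,\ \ \lambda_u(\sigma)>w(X)\}.$$

Capacity cannot increase when a word is extended, so $T_u(X)$ is closed under taking prefixes. Suppose labels can be evaluated in polynomial time. By exploring from $\varepsilon$ and stopping after $B+1$ words, we can then decide in polynomial time whether $|T_u(X)|\le B$, and list $T_u(X)$ if so.

Capacity does not depend on $X$. Hence a word of $T_u(X)$ also belongs to $T_u(Z)$ whenever $Z$ contains its letters and $w(Z)\le w(X)$. This is what allows a word chosen by one set to be recovered from another.

**Example.** Let $N=4$ and $Q=16$, and let all weights be 1. If $u(a)=4$ and $u(ab)=6$, then $\lambda_u(ab)=\min(4,\,1+16/6)=11/3$. Thus $ab\in T_u(X)$ exactly when $X\supseteq\{a,b\}$ and $|X|\le3$.

A *random labeling* will mean one whose values on any $2N$ or fewer distinct words are independent and uniform. We use the standard construction. Encode the words injectively in a field of order $2^m\ge Q$, where $m=O(N\log N)$. One can take $m=2\cdot3^j$ and the irreducible polynomial $z^m+z^{m/2}+1$. Choose a uniformly random polynomial of degree less than $2N$ over this field. The label of a word consists of the last $\log_2Q$ bits of the value at its code. Such a labeling is stored in $O(N^2\log N)$ bits and evaluated in polynomial time.

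**Lemma 2.1.** Let $u$ be a random labeling and let $X\subseteq V$.

(a) The expected number of orderings of $X$ in $T_u(X)$ is at least 1.

(b) For every fixed ordering $\sigma$ of $X$ and every fixed $W\subseteq V$,
$$\mathbb E\bigl[\,|T_u(W)|\ \bigm|\ \sigma\in T_u(X)\bigr]\le3(N+1)^2 .$$

**Proof.** For a word $\rho$ with $\bar\rho\subseteq W$ and a letter $e\in W\setminus\bar\rho$, put
$$\pi_W(\rho e)=\frac{w(e)}{w(W)-w(\bar\rho)},\qquad p_W(\rho e)=\frac{\lceil Q\,\pi_W(\rho e)\rceil}{Q}.$$
A word with letters in $W$ belongs to $T_u(W)$ if and only if each of its nonempty prefixes $\tau$ satisfies $u(\tau)<Q\,\pi_W(\tau)$. For a single $\tau$, this condition has probability $p_W(\tau)$.

(a) The probability that an ordering of $X$ belongs to $T_u(X)$ is the product of $p_X$ over its nonempty prefixes. This is at least the corresponding product of $\pi_X$. The latter product is the probability of obtaining the ordering by drawing the elements of $X$ without replacement, each time proportionally to weight. These probabilities are positive and sum to 1.

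(b) For each word $\rho$ with letters in $W$,
$$\sum_{e\in W\setminus\bar\rho}p_W(\rho e)\le1+\frac NQ\le1+\frac1N. \tag{1}$$
Let $\tau$ be a word with letters in $W$, and let $\rho$ be the longest common prefix of $\tau$ and $\sigma$. The event $\sigma\in T_u(X)$ depends only on the labels of the nonempty prefixes of $\sigma$, of which there are at most $N$. The prefixes of $\tau$ longer than $\rho$ are at most $N$ further words. By $2N$-wise independence, the conditional probability of $\tau\in T_u(W)$ is at most the product of $p_W$ over these further words.

Fix $\rho$ and the length of $\tau$. By repeated use of (1), the sum of these products is at most $(1+1/N)^N<3$. There are at most $N+1$ choices of $\rho$ and at most $N+1$ lengths. □

We next attach maximal sets to words. This construction does not use the labels.

**Definition 2.4.** Put $Y(\varepsilon)=Y_0=C(\varnothing)$. Let $\sigma\ne\varepsilon$, and suppose that $Y(\sigma^-)$ is defined. Let $Z(\sigma)$ be the first member of $\mathcal N(Y(\sigma^-))$ containing $\bar\sigma$, and put
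$$Y(\sigma)=\begin{cases}Z(\sigma)&\text{if }w(Z(\sigma))\ge K,\\ C(\bar\sigma)&\text{otherwise.}\end{cases}$$
We leave $Y(\sigma)$ undefined if $Y(\sigma^-)$ is undefined, if there is no such $Z(\sigma)$, or if the required call of $C$ is refused.

Whenever $Y(\sigma)$ is defined, it contains $\bar\sigma$, and it is heavy or a value of $C$. For $\sigma\neq\varepsilon$ we also have
$$w(Z(\sigma))\le\max\{K,\ w(Y(\sigma))\}. \tag{2}$$

Let $\sigma$ be an ordering of a heavy set $X$. Then $Y(\tau)$ is defined for every prefix $\tau$ of $\sigma$, by induction on its length. Indeed, $\bar\tau$ is admissible and has at most one element outside $Y(\tau^-)$, so $Z(\tau)$ exists. The procedure $C$ cannot refuse $\bar\tau\subseteq X$. Finally, $Y(\sigma)=X$, because $X$ is maximal.

**Definition 2.5.** A pair $(u,\sigma)$ is a *record* of a maximal set $X$ if:

1. $Y(\sigma)=X$;
2. $|T_u(Y(\tau))|\le B$ for every prefix $\tau$ of $\sigma$, and $|T_u(Z(\tau))|\le B$ for every nonempty prefix $\tau$;
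3. $\lambda_u(\sigma)>\max\{K,\ w(X)\}$.

These conditions imply that $\sigma\in T_u(X)$ and $|T_u(X)|\le B$.

**Lemma 2.2.** Let $X$ be heavy and let $u$ be a random labeling. With probability at least $1/(2B)$, the set $X$ has a record of the form $(u,\sigma)$.

**Proof.** Fix an ordering $\sigma$ of $X$. Condition 1 holds, and condition 3 is equivalent to $\sigma\in T_u(X)$.

Condition 2 concerns the trees of at most $2N+1$ sets. These sets depend on $\sigma$ but not on $u$. By Lemma 2.1(b), conditionally on $\sigma\in T_u(X)$, the expected total size of their trees is at most
$$(2N+1)\cdot3(N+1)^2\le B/2 .$$
By Markov's inequality, condition 2 has conditional probability at least $1/2$.

Let $G$ be the number of orderings $\sigma$ of $X$ for which $(u,\sigma)$ is a record. Summing over orderings and using Lemma 2.1(a), we get $\mathbb E G\ge1/2$. If $G>0$, then $G\le|T_u(X)|\le B$. Hence $B\cdot\Pr[G>0]\ge1/2$. □

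Now fix a list of labelings $u_1,\dots,u_r$, and consider only records that use these labelings. We call the list *sufficient* if every heavy set has a record.

**Definition 2.6.** The *rank* of a record $(u_i,\sigma)$ is the pair $(\lambda_{u_i}(\sigma),-|\sigma|)$. Ranks are compared lexicographically. If $X$ has a record, its *principal record* is its record of greatest rank, with ties resolved by the lexicographic order of $(i,\sigma)$. The rank of $X$ is the rank of that record.

If $X\ne Y_0$ has principal record $(u_i,\sigma)$, then $\sigma\ne\varepsilon$, and we define the *parent* of $X$ by
$$\operatorname{par}(X)=Y(\sigma^-).$$
In that case $X$ is a *child* of $\operatorname{par}(X)$. The set $Y_0$ and sets without records have no parent.

**Lemma 2.3.** Suppose that the exchange and completion procedures are polynomial.

(a) The parent of a maximal set, if there is one, and the list of all its children can be computed in time polynomial in the input length and $r$.

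(b) If the list of labelings is sufficient, then repeatedly taking parents leads from every set that has a record to $Y_0$.

**Proof.** (a) The conditions of Definition 2.5 can be checked in polynomial time. To find all records of $X$, it suffices to examine the words in those trees $T_{u_i}(X)$ that have size at most $B$. This determines the parent.

Now suppose that $X$ is a child of $Y$, with principal record $(u_i,\sigma)$. Then $Z=Z(\sigma)$ belongs to $\mathcal N(Y)$, and $|T_{u_i}(Z)|\le B$. By (2) and condition 3,
$$\lambda_{u_i}(\sigma)>\max\{K,\ w(X)\}\ge w(Z).$$
Since $\bar\sigma\subseteq Z$, it follows that $\sigma\in T_{u_i}(Z)$.

To list the children of $Y$, we therefore examine all $i\le r$ and $Z\in\mathcal N(Y)$ with $|T_{u_i}(Z)|\le B$. For each $\sigma\in T_{u_i}(Z)$ we compute $Y(\sigma)$, if it is defined. This gives at most $rB|\mathcal N(Y)|$ candidates, among which are all the children. We retain the candidates whose parent is $Y$, remove repetitions, and sort them lexicographically.

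(b) Let $X\ne Y_0$ have principal record $(u_i,\sigma)$, and let $Y=Y(\sigma^-)$. We show that $Y$ has a record of rank greater than that of $X$. The pair $(u_i,\sigma^-)$ satisfies conditions 1 and 2 for $Y$, and
$$\lambda_{u_i}(\sigma^-)\ge\lambda_{u_i}(\sigma)>K .$$

If $\lambda_{u_i}(\sigma^-)>w(Y)$, this pair is a record of $Y$. Its capacity is at least that of $\sigma$ and its word is shorter, so its rank is greater.

Otherwise $w(Y)\ge\lambda_{u_i}(\sigma^-)>K$, so $Y$ is heavy. By sufficiency, it has a record $(u_j,\tau)$. Then
$$\lambda_{u_j}(\tau)>w(Y)\ge\lambda_{u_i}(\sigma),$$
and the rank is again greater.

Thus taking parents stays among the sets with records and strictly increases the rank. There are finitely many such sets, so the process ends, and it can end only at $Y_0$. □

**Theorem 2.4.** Consider a class of weighted hereditary systems with thresholds that has polynomial exchange and completion procedures. There is a randomized algorithm which, given an instance and an integer $\kappa\ge1$, generates maximal sets without repetition and has the following properties.

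(a) On every run, its delay and space are polynomial in the input length and $\kappa$.

(b) On every run, each generated set is heavy or a value of the completion procedure.

(c) With probability at least $1-2^{-\kappa}$, it generates every heavy set.

In particular, if completion is exact, the output is precisely the family of heavy sets with probability at least $1-2^{-\kappa}$.

**Proof.** The algorithm stores the labelings, one current set $Y$, and one bit $d$.

**Step 0.** If $C$ refuses $\varnothing$, stop. Otherwise choose $r=2B(N+\kappa)$ independent random labelings. Put $Y:=Y_0$ and $d:=0$.

**Step 1.** If $d=0$, output $Y$. If $Y$ has a child, replace $Y$ by its first child, put $d:=1-d$, and repeat Step 1. Otherwise go to Step 2.

**Step 2.** If $d=1$, output $Y$. If $Y=Y_0$, stop. If $Y$ is not the last child of $\operatorname{par}(Y)$, replace it by the next child and go to Step 1. Otherwise put $Y:=\operatorname{par}(Y)$ and $d:=1-d$, and repeat Step 2.

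For any choice of labelings, the sets from which taking parents leads to $Y_0$ form a tree rooted at $Y_0$. The algorithm traverses this tree depth first, and $d$ is the parity of the current depth. A set at even depth is output on entry, and a set at odd depth on exit; this is the alternating output rule of [18]. Each set in the tree is thus output exactly once. Each has the form $Y(\sigma)$, which proves (b).

By Lemma 2.3(a), each step takes polynomial time, and its working memory can then be reused. Step 1 with $d=1$ is followed by Step 1 with $d=0$ or by Step 2 with $d=1$. Step 2 with $d=0$ is followed by one of the same two steps or by termination. Hence no two consecutive executions of Steps 1 and 2 pass without output. This proves (a).

By Lemma 2.2, the probability that the list of labelings is not sufficient is at most
$$2^N\left(1-\frac1{2B}\right)^{r}\le2^Ne^{-(N+\kappa)}\le2^{-\kappa}.$$
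If the list is sufficient, Lemma 2.3(b) places every heavy set in the tree. This proves (c). □

The exchange assumption cannot simply be dropped. For $K=0$, exact completion requires only an admissibility test. Yet the maximal sets of general systems with a polynomial admissibility test cannot be generated in output-polynomial time unless $P=NP$ [7].

Although there may be exponentially many heavy sets, the requirement that each one imposes on the labelings is checkable in polynomial time. This permits derandomization. We use the following theorem of Impagliazzo and Wigderson [19]. Suppose that

**(H)** for some $\delta>0$, some language decidable in time $2^{O(m)}$ requires circuits of size at least $2^{\delta m}$ at all sufficiently large input lengths $m$.

Then, given $s$, one can compute in time polynomial in $s$ a list of $s$-bit strings with the following property. For every circuit of size at most $s$ on these bits, the fraction of the list that it accepts differs from its acceptance probability by at most $1/s$.

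**Theorem 2.5.** Under the assumptions of Theorem 2.4 and hypothesis (H), there is a deterministic algorithm with polynomial delay and space that generates, without repetition, all heavy sets and otherwise only values of the completion procedure. Without (H), the same holds for an algorithm given a suitable advice string of polynomial length that depends only on the input length.

**Proof.** Fix an input and a heavy set $X$. Given the bits describing a labeling $u$, we can decide in polynomial time whether $X$ has a record that uses $u$. This test is computed by a circuit of size at most $s$, where $s$ is a polynomial in the input length that does not depend on $X$. We may take $s$ greater than both $2B$ and the length of the description of a labeling.

By Lemma 2.2, the circuit accepts with probability at least $1/(2B)>1/s$. It therefore accepts a member of the list supplied by [19]. The same list serves every $X$, so the labelings described by its members form a sufficient list. We use them in Step 0.

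For the second assertion, apply Theorem 2.4 to inputs of length $\ell$ with $\kappa=\ell+1$. By the union bound, one string of random bits succeeds on all these inputs. Random bits are used only in Step 0, so this string has polynomial length. □

One may also prescribe the number of answers instead of a threshold. For $F\subseteq V$, let $\operatorname{opt}(F)$ be the greatest weight of an admissible superset of $F$, or $-\infty$ if there is none. In the next theorem, $w$ again denotes the original nonnegative weights.

**Theorem 2.6.** Suppose that there is a polynomial exchange procedure and that $\operatorname{opt}$ is computable in polynomial time. There are randomized algorithms that use polynomial space and do the following with probability at least $1-2^{-\kappa}$.

(a) Given $1\le R\le2^N$, output $R$ heaviest maximal sets (all maximal sets, if there are fewer), in unspecified order, in time $R\cdot\mathrm{poly}$.

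(b) If the weights are written in unary, output all maximal sets in nonincreasing order of weight, the first $R$ of them in time $R\cdot\mathrm{poly}$ for every $R$.

The polynomials are in the input length and $\kappa$.

**Proof.** Put $w^*(e)=2^Nw(e)+2^{N-e}$. Distinct sets have distinct $w^*$-weights, and $w(X)>w(X')$ implies $w^*(X)>w^*(X')$.

Given an admissible $F$, start with $G=F$. For $e=1,\dots,N$ in turn, add $e$ to $G$ if $\operatorname{opt}(G\cup\{e\})=\operatorname{opt}(F)$. The result is the lexicographically greatest admissible superset of $F$ among those of greatest $w$-weight. It therefore maximizes $w^*$, and it is a maximal set. This gives exact completion for every threshold on $w$ or $w^*$.

(a) Run the algorithm of Theorem 2.4 with weights $w^*$, counting its outputs without printing them and stopping at $R$. This decides whether at least $R$ maximal sets reach a given threshold. If threshold 0 gives fewer than $R$ sets, output them all. Otherwise find by binary search the greatest threshold reached by at least $R$ sets. Since the weights of sets are distinct, exactly $R$ sets reach it. One further run outputs them.

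(b) Following [11, §6], run the algorithm for $K=w(V),w(V)-1,\dots,0$, and print only the sets of weight exactly $K$. If no run omits a set, every set met is printed at once or was printed earlier. Up to the $R$th printed set, each of the at most $w(V)+1$ runs therefore meets at most $R$ sets.

In both parts there are polynomially many runs. We use fresh random bits in each and increase $\kappa$ by the logarithm of the number of runs. □

**Corollary 2.7.** For nonnegative integer weights, each of the following families can be generated with polynomial delay and space, with probability of any omission at most $2^{-\kappa}$:

(a) the maximal independent sets of weight at least $K$, or equivalently the minimal vertex covers of weight at most $k$, in any class of graphs closed under induced subgraphs on which maximum-weight independent set is solvable in polynomial time; this includes bipartite graphs and perfect graphs;

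(b) the maximal matchings of weight at least $K$ in any graph;

(c) the maximal common independent sets of weight at least $K$ in two matroids with polynomial independence tests;

(d) in any graph, a family of minimal vertex covers of weight at most $2k$ that includes all those of weight at most $k$.

**Proof.** Exchange for graphs was described after Definition 2.1.

(a) To complete an independent set $F$, delete $F$ and its neighbors and find a maximum-weight independent set of the remaining graph. Add it to $F$, extend to a maximal independent set, and refuse if the weight is below $K$. The optimization is polynomial for bipartite graphs by minimum cuts [20], and for perfect graphs by [21].

(b) Apply the same construction to the line graph, using maximum-weight matching [20].

(c) If $Y$ is independent in both matroids, then $Y\cup\{e\}$ contains at most one circuit of each. An admissible subset of $Y\cup\{e\}$ omits an element of each of these circuits. It therefore lies in an admissible set obtained from $Y\cup\{e\}$ by deleting at most two elements. Extending all such sets greedily gives an exchange procedure. Exact completion follows by contracting $F$ and applying weighted matroid intersection [20].

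(d) Put $K=w(V)-k$. Given an independent set $F$, take the neighbors of $F$ together with a 2-approximate minimum-weight vertex cover [22] of the graph left after deleting $F$ and its neighbors. This is a vertex cover avoiding $F$, of at most twice the least weight of such a cover. Refuse if its weight exceeds $2k$. Otherwise extend its complement to a maximal independent set. This is a completion procedure, and the complements of its values have weight at most $2k$.

In each case Theorem 2.4 applies. □

## §3. COMPLEXITY OF GENERATING HYPOTHESES OF HIGH QUALITY

Let $U$ be a set of descriptors, and let $S^+,S^-\subseteq2^U$ be the positive and negative examples. We use the notions of [1, 2].

**Definition 3.1.** A pair $\langle h,A\rangle$ is a *global similarity* if
$$A=\{X\in S^+:h\subseteq X\},\qquad |A|\ge2,\qquad h=\bigcap_{X\in A}X .$$
It is a *hypothesis* if, in addition, its *head* $h$ is contained in no negative example. We write $n=|A|$.

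With unrestricted negative examples, finding even one hypothesis with $|h|+n\ge K$ is NP-hard [2, Theorem 2.7]. Some restriction on them is therefore needed. We express it as follows.

**Definition 3.2.** A family $\mathcal G\subseteq2^U$ is a *base* for the data if a global similarity is a hypothesis exactly when its head contains a member of $\mathcal G$.

A base is available in each of these situations:

— If $S^-=\varnothing$, take $\mathcal G=\{\varnothing\}$.

— In general, choose one descriptor outside each negative example, in all possible ways. This gives a base of at most $|U|^{|S^-|}$ sets, which is polynomial when $|S^-|$ is fixed.

— The inclusion-minimal heads of hypotheses form a base.

We combine the lists belonging to different members of a base by a known device of Strozecki [23]. We include its proof to account for possible omissions.

**Lemma 3.1.** Let $\mathcal A_1,\dots,\mathcal A_\mu$ be families with polynomial membership tests. Suppose that each has a procedure that generates some of its members without repetition, with polynomial delay and space. Then members of their union can be generated without repetition, with delay and space polynomial in the input length and $\mu$. If none of the procedures omits a member, the whole union is generated.

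**Proof.** We define a procedure $P_j$ for $\mathcal A_j\cup\dots\cup\mathcal A_\mu$, starting with the given procedure for $\mathcal A_\mu$ as $P_\mu$.

On a request for an output, $P_j$ takes the next member of $\mathcal A_j$. If this member lies outside $\mathcal B=\mathcal A_{j+1}\cup\dots\cup\mathcal A_\mu$, it is returned. If it lies in $\mathcal B$, or if the list for $\mathcal A_j$ has ended, the request is passed to $P_{j+1}$. If $P_{j+1}$ has nothing left, $P_j$ stops.

No member is repeated, and one request to $P_1$ makes at most one request to each given procedure. Before the list for $\mathcal A_j$ ends, at most $|\mathcal A_j\cap\mathcal B|\le|\mathcal B|$ requests are passed on. Hence, by induction, if there are no omissions then $P_j$ does not stop prematurely and generates all of $\mathcal A_j\cup\mathcal B$. □

**Theorem 3.2.** Consider the following problem.

**Given:** data $\langle U,S^+,S^-\rangle$, a base $\mathcal G$, nonnegative integer weights on the descriptors and positive examples, and an integer $K$.

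**Generate:** all hypotheses $\langle h,A\rangle$ with $w(h)+w(A)\ge K$.

This problem has a randomized algorithm whose delay and space are polynomial in $\kappa$ and the input length, including the length of $\mathcal G$. The algorithm outputs only such hypotheses, without repetition. With probability at least $1-2^{-\kappa}$, it outputs all of them. Under (H) it can be made deterministic.

**Proof.** Form the bipartite graph $\Gamma$ with parts $U$ and $S^+$, joining a descriptor to each example that lacks it. For $h\subseteq U$ and $A\subseteq S^+$, the set $h\cup A$ is independent exactly when every example in $A$ contains $h$. It is maximal exactly when $A$ consists of all positive examples containing $h$ and $h$ is their intersection, an empty intersection being $U$.

Thus the maximal independent sets of $\Gamma$ are the global similarities, together with at most $|S^+|+1$ exceptional sets having $|A|\le1$.

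For $g\in\mathcal G$, let $\mathcal A_g$ consist of the maximal independent sets that contain $g$ and have weight at least $K$. Delete $g$ and its neighbors from $\Gamma$. The members of $\mathcal A_g$ are exactly the sets $g\cup X$, where $X$ is a maximal independent set of the remaining graph and $w(X)\ge K-w(g)$.

Generate each $\mathcal A_g$ by Corollary 2.7(a), with omission probability at most $2^{-\kappa}/|\mathcal G|$. Combine the lists by Lemma 3.1 and suppress the exceptional sets. Suppression multiplies the delay by at most $|S^+|+2$. By Definition 3.2, the remaining sets are the required hypotheses. The deterministic version follows from Theorem 2.5. □

For rational $q\ge0$, the theorem covers lower bounds on each of the five linear functionals in [2]: $|h|$, $n$, $|h|+n$, $q|h|+n$, and $|h|+qn$. The threshold searches in the proof of Theorem 2.6 apply to this algorithm as well. Given a base, we can therefore find $R$ best hypotheses by a randomized algorithm in time $R\cdot\mathrm{poly}$ and polynomial space. For unary weights, and in particular for $|h|+n$, they can be produced in order of quality.

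**Corollary 3.3.** Let $f$ be convex and nondecreasing in each argument on $[0,|U|]\times[0,|S^+|]$. Suppose that $f(a,b)\ge K$ is decidable in polynomial time at integer points. Given a base, the hypotheses with $f(|h|,n)\ge K$ can be generated with the guarantees of Theorem 3.2.

**Proof.** Let $D$ be the set of integer points of the rectangle at which $f<K$. If $D$ is empty, apply Theorem 3.2 with threshold 0.

Otherwise let $z$ be an integer point of the rectangle outside $D$. By convexity and monotonicity of $f$, no point of the convex hull of $D$ is coordinatewise at least $z$. Hence there is a linear functional $\ell_z$ with nonnegative coefficients such that $\ell_z(z)>\ell_z(z')$ for all $z'\in D$. Linear programming finds one with integer coefficients in polynomial time.

A hypothesis satisfies $f(|h|,n)\ge K$ exactly when $\ell_z(|h|,n)\ge\ell_z(z)$ for some such $z$. There are at most $(|U|+1)(|S^+|+1)$ points $z$. Apply Theorem 3.2 to each, with correspondingly reduced omission probability, and combine the lists by Lemma 3.1. □

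The sixth functional of [2], the product $|h|\cdot n$, is not convex. Its maximization without negative examples is essentially the maximum edge biclique problem, which is NP-hard [24].

## §4. CONCLUSIONS

The table compares the existence of one hypothesis with the generation of all hypotheses. Here DS denotes randomized generation with polynomial delay and polynomial space, and NPC denotes NP-completeness of the existence problem.

| Condition | No negative examples | Fixed number of negative examples, or a base given | Arbitrary negative examples |
|---|---|---|---|
| $\lvert h\rvert+n\ge K$ | DS | DS | NPC [2] |
| $w(h)+w(A)\ge K$, with $w\ge0$ in the input | DS | DS | NPC [2] |
| $\lvert h\rvert+n=K$ or $\lvert h\rvert+n\le K$ | NPC [2] | NPC [2] | NPC [2] |

In §2 we showed that, in hereditary systems with polynomial exchange, a polynomial procedure for completing a subset to one heavy set suffices for randomized generation of all heavy sets with polynomial delay and space. In §3 we applied this to linear and convex measures of hypothesis quality.

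The polynomials obtained have high degree, and we have not tried to optimize them. The deterministic algorithms require either hypothesis (H) or polynomial advice. Whether an unconditional deterministic algorithm with polynomial delay exists for $|h|+n\ge K$ is not settled here.
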